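# On consensus and disagreement under broadcast recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation sent to a whole community can split it, because agents with confirmation bias accept only advice close to their own opinion. We study this effect in the model of Grünter, Johansson, and Fontan, for a constant broadcast and agents of equal sensitivity. We show that the recommended opinion is globally exponentially stable exactly when the recommendation lies below the fold bifurcation value. Above that value, we determine two thresholds for the social coupling, measured by the spectral gap of a symmetric network. If the coupling exceeds the larger threshold, every trajectory converges to a consensus, even under switching. This establishes a conjecture of those authors with the optimal constant. If the coupling of a fixed network exceeds the strictly smaller second threshold, almost every trajectory converges to one of the two stable consensus states. Neither threshold can be lowered: on large complete graphs, disagreement equilibria exist below the first, and exponentially many stable ones exist below the second.

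## I. Introduction

Recommendation systems act on individuals who also influence each other. Social influence pulls opinions together, while confirmation bias lets the same message attract some individuals and lose others. A basic question is how well connected a community must be for a common recommendation not to divide it.

Grünter, Johansson, and Fontan [1] proposed a model of this interplay that combines DeGroot averaging [2] with a Gaussian influence function in the spirit of [3]. For a constant broadcast $u$, they showed that two additional consensus equilibria appear in a fold bifurcation at a value $u^\ast$. They proved global stability for $u<\tilde u^\ast\approx0.744\,u^\ast$, and determined the local stability of the consensus equilibria for $u>u^\ast$ [1, Thms. 1–2]. They also conjectured that no other equilibria exist when the social coupling dominates the Lipschitz constant of the influence function.

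Comparing a spectral gap with a Lipschitz constant is a classical technique for reaction–diffusion equations [4]. Networks of bistable units have many stable patterns under weak coupling and lose them under strong coupling [5], [6]. The closest result is that of Villani and Scardovi [7], who exclude unsynchronized equilibria under a Lipschitz condition and analyze clusters of piecewise affine units on complete graphs. The argument of [7, Thm. IV.1] can be adapted to give the bound conjectured in [1], but it does not give the optimal constant or distinguish stable from unstable disagreement. Exact spectral thresholds are known for models with saturated interactions, where they are governed by the slope of the nonlinearity at the origin [8], [9]. The thresholds found here depend instead on secants of the nonlinearity.

In this work, we turn the bifurcation analysis of [1] into a global one. We make three contributions. First, we extend global exponential stability to the exact range $u<u^\ast$, on arbitrary directed and time-varying networks. Second, for $u>u^\ast$, we find the optimal spectral threshold for convergence of all trajectories to consensus on symmetric, possibly switching, networks. Finally, as our main result, we find the optimal spectral threshold for convergence of almost all trajectories to consensus on fixed symmetric networks, and show that it is strictly smaller. Optimality refers to the class of all networks with a given second eigenvalue in $[0,1)$. An individual network may reach consensus under weaker coupling.

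Two proof techniques are borrowed. Indefinite quadratic Lyapunov functions are used in [10], [11]. Proving instability with a test vector built from the equilibrium goes back to [12], [13], and is standard for Kuramoto networks [14]. The main new ingredient is an inequality for the Gaussian nonlinearity (Lemma 3), which shows that two-cluster states are the worst case over all networks.

Section II recalls the model. Section III treats convergence from every initial condition, and Section IV from almost every initial condition. Section V evaluates the thresholds, and Section VI concludes.

*Notation:* The all-ones vector is $\mathbf 1$, and $\Pi=\frac1n\mathbf 1\mathbf 1^T$, $Q=I-\Pi$, $\bar y=\frac1n\mathbf 1^Ty$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Scalar functions and inequalities act on vectors entry by entry. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_n$, and $\preceq$ is the semidefinite order.

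## II. Model and Problem Formulation

Consider $n\ge2$ agents with opinions $x(t)\in[-1,1]^n$, evolving as in [1]:
$$
x(t+1)=aWx(t)+(1-a)\psi(x(t),u),\qquad \psi(\xi,u)=ue^{-\alpha(u-\xi)^2}. \tag{1}
$$
Here $a\in(0,1)$ weights the social term, $\alpha>0$ is the common sensitivity, and $u\in[0,1]$ is the constant broadcast. An equilibrium outside $\mathrm{span}(\mathbf 1)$ is called a *disagreement equilibrium*. The following assumption holds unless stated otherwise.

**Assumption 1.** The matrix $W$ is constant, symmetric, and row-stochastic, and its graph is connected.

Let $L=I-W$ and $\lambda=\lambda_{n-1}(W)<1$. We define the *social coupling* as
$$
\kappa=\frac{a(1-\lambda)}{1-a}.
$$
Every $\lambda\in[0,1)$ is realized, for every $n$, by the complete graph with weights $W_{n,\lambda}=\lambda I+(1-\lambda)\Pi$.

In the coordinates $y=\sqrt\alpha\,(u\mathbf 1-x)$, with $b=\sqrt\alpha\,u$, the system (1) becomes
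$$
y(t+1)=\Phi(y(t)),\qquad \Phi(y)=y-aLy+(1-a)f(y),\qquad f(s)=b(1-e^{-s^2})-s. \tag{2}
$$
Its Jacobian is $J(y)=I-aL+(1-a)\,\mathrm{diag}(f'(y))$.

The derivative of $(1-e^{-s^2})/s$ has the sign of $(1+2s^2)e^{-s^2}-1$. Let $s^\ast\in(1,\sqrt{3/2})$ be the unique positive root of $e^{s^2}=1+2s^2$, and define
$$
b^\ast=\min_{s>0}\frac{s}{1-e^{-s^2}}=s^\ast+\frac1{2s^\ast}\approx1.567,\qquad u^\ast=\frac{b^\ast}{\sqrt\alpha}. \tag{3}
$$

The consensus equilibria correspond to the zeros of $f$, none of which is negative. For $b>0$, the function $f''(s)=2b(1-2s^2)e^{-s^2}$ has only one zero in $[0,\infty)$, the simple zero $\iota:=1/\sqrt2$. Rolle's theorem gives the following property.

**(Z)** The difference between $f$ and an affine function has at most three zeros in $[0,\infty)$, counted with multiplicity.

For $u>u^\ast$, we have $f(0)=0$, $f'(0)=-1$, $f(s^\ast)>0$, and $f(b)<0$. Thus $f$ has exactly three zeros $0<\theta<\omega$, all simple, with $\theta<s^\ast<\omega<b$. It is negative on $(0,\theta)$ and positive on $(\theta,\omega)$. The three consensus equilibria are
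$$
x^\ast=u\mathbf 1,\qquad x^\ast_{\rm us}=(u-\theta/\sqrt\alpha)\mathbf 1,\qquad x^\ast_{\rm s}=(u-\omega/\sqrt\alpha)\mathbf 1 .
$$
For $u=u^\ast$, we have $f\le0$ on $[0,\infty)$ and $f(s^\ast)=0$, and we set $\omega=s^\ast$. In both cases, every $y\in[0,\omega]^n$ corresponds to an admissible opinion vector.

*Remark 1.* The value $u^\ast$ in (3) is the fold value of [1, Thm. 1]. It lies in $[0,1]$ only if $\alpha\ge(b^\ast)^2\approx2.455$, so the hypothesis $\alpha>2$ used there should be strengthened accordingly.

The next lemma confines the long-run dynamics to a box.

**Lemma 1.** Let $u\ge u^\ast$, and let $W=W(t)$ be any sequence of row-stochastic matrices. Every trajectory of (2) approaches $[0,\omega]^n$, and
$$
\sum_{t\ge0}\ \sum_{i:\,y_i(t)\notin[0,\omega]}|f(y_i(t))|<\infty .
$$

*Proof.* The map $g(s)=s+(1-a)f(s)=as+(1-a)b(1-e^{-s^2})$ is increasing on $[0,\infty)$. For any $u\ge0$, (2) gives
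$$
\|y(t+1)\|_\infty\le g(\|y(t)\|_\infty),\qquad \min_iy_i(t+1)\ge a\min_iy_i(t). \tag{4}
$$
Let $M_0=\max\{\omega,\|y(0)\|_\infty\}$ and $M_{t+1}=g(M_t)$. Then $-a^tM_0\le y_i(t)\le M_t$ and $M_t\downarrow\omega$. Moreover, $(1-a)\sum_t|f(M_t)|=M_0-\omega$.

By concavity, $|f|$ is increasing on $[\omega,\infty)$. Hence $|f(y_i(t))|\le|f(M_t)|$ if $y_i(t)>\omega$, while $|f(y_i(t))|=O(a^t)$ if $y_i(t)<0$. Both bounds are summable. ∎

In particular, for $u\ge u^\ast$ all equilibria lie in $[0,\omega]^n$. They solve $aLy=(1-a)f(y)$, so Assumption 1 implies
$$
\sum_if(y_i)=0,\qquad \sum_i(y_i-\bar y)f(y_i)=\frac{a}{1-a}\,y^TLy\ge\kappa\|Qy\|^2. \tag{5}
$$
For $W=W_{n,\lambda}$, the equilibrium equations reduce to
$$
f(y_i)=\kappa(y_i-\bar y),\qquad i=1,\dots,n. \tag{6}
$$

We ask: (i) for which $u$ all trajectories converge to $x^\ast$; (ii) which couplings guarantee that all trajectories converge to a consensus; and (iii) which couplings guarantee this for almost all trajectories.

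## III. Global convergence to consensus

We begin below the fold, where the network plays no role. The following theorem closes the gap between $\tilde u^\ast$ and $u^\ast$ in [1, Thm. 2].

**Theorem 1 (Global Stability).** Let $W=W(t)$ be any sequence of row-stochastic matrices. Then
$$
\|x(t)-u\mathbf 1\|_\infty\le\Big(a+(1-a)\frac u{u^\ast}\Big)^t\|x(0)-u\mathbf 1\|_\infty ,
$$
and $x^\ast$ is globally exponentially stable if and only if $u<u^\ast$.

*Proof.* By (3), $g(s)\le(a+(1-a)b/b^\ast)s$ for $s\ge0$. The estimate follows from (4). For $u\ge u^\ast$, the point $y=\omega\mathbf 1$ is a second equilibrium. ∎

For $u>u^\ast$, the relevant quantity is the steepest secant of $f$ through the unstable zero:
$$
K=\max_{s\in[0,\omega]}\frac{f(s)}{s-\theta}, \tag{7}
$$
where the quotient equals $f'(\theta)$ at $s=\theta$. By the mean value theorem, $0<K\le f'(\iota)=L_\psi(u)-1$. Here $L_\psi(u)=\sqrt{2\alpha/e}\,u$ is the Lipschitz constant of $\psi(\cdot,u)$.

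**Theorem 2 (Global Consensus).** Let $u>u^\ast$.

(i) If $\kappa>K$, every trajectory of (1) converges to $x^\ast$, $x^\ast_{\rm us}$, or $x^\ast_{\rm s}$. The same holds for time-varying $W(t)$ if, for some fixed $\lambda$ with $a(1-\lambda)/(1-a)>K$, each $W(t)$ is either symmetric and row-stochastic with $\lambda_{n-1}(W(t))\le\lambda$, or doubly stochastic with $\|W(t)-\Pi\|\le\lambda$.

(ii) If $\lambda\in[0,1)$ and $\kappa<K$, the system (1) with $W=W_{n,\lambda}$ has a disagreement equilibrium for all sufficiently large $n$.

*Proof.* (i) We treat the time-varying case. Let $v=y-\theta\mathbf 1$ and $\delta=(1-a)K/2$. Let $\hat f$ equal $f$ on $[0,\omega]$ and zero elsewhere. Then (2) reads
$$
v(t+1)=A_tv(t)+\zeta(t)+d(t),\qquad A_t=(1+\delta)I-a(I-W(t)),
$$
where $\zeta=(1-a)\hat f(y)-\delta v$ and $d=(1-a)(f(y)-\hat f(y))$. Since $0\le\hat f(s)/(s-\theta)\le K$, we have $\|\zeta\|\le\delta\|v\|$. By Lemma 1, $\sum_t\|d(t)\|<\infty$.

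The matrix $A_t$ commutes with $\Pi$ and satisfies $A_t\mathbf 1=(1+\delta)\mathbf 1$. Under either hypothesis on $W(t)$, its norm on $\mathbf 1^\perp$ is at most
$$
\sigma=\max\{1+\delta-a(1-\lambda),\ 2a-1-\delta\}.
$$
Since $a(1-\lambda)>2\delta$ and $a<1$, we have $\sigma+\delta<1$. For $\hat v=A_tv+\zeta$, the Cauchy–Schwarz inequality gives
$$
\|Q\hat v\|^2\le(\sigma\|Qv\|+\|Q\zeta\|)^2\le(\sigma+\delta)\big(\sigma\|Qv\|^2+\|Q\zeta\|^2/\delta\big),
$$
$$
(1+\delta)^2\|\Pi v\|^2=\|\Pi\hat v-\Pi\zeta\|^2\le(1+\delta)\big(\|\Pi\hat v\|^2+\|\Pi\zeta\|^2/\delta\big).
$$
Therefore, the indefinite form $V(v)=\|Qv\|^2-\|\Pi v\|^2$ satisfies
$$
V(\hat v)\le\sigma\|Qv\|^2-(1+\delta)\|\Pi v\|^2+\|\zeta\|^2/\delta\le V(v)-(1-\sigma-\delta)\|Qv\|^2 .
$$
The trajectory is bounded, so adding $d(t)$ to $\hat v$ changes $V$ by a summable amount. Summing over $t$ yields $\sum_t\|Qv(t)\|^2<\infty$, and hence $Qy(t)\to0$.

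It follows that $\bar y(t+1)=g(\bar y(t))+o(1)$. Moreover, $\liminf\bar y(t)\ge0$ by Lemma 1, and $g$ is increasing on a neighborhood of $[0,\infty)$.

Suppose $\bar y(t)$ does not converge. Choose $c$ strictly between its lower and upper limits with $g(c)\ne c$. If $g(c)>c$, then for large $t$ the inequality $\bar y(t)\ge c$ implies $\bar y(t+1)\ge c$. If $g(c)<c$, then for large $t$ the inequality $\bar y(t)\le c$ implies $\bar y(t+1)\le c$. Both cases contradict the choice of $c$. Thus $\bar y(t)$ converges, and its limit is a zero of $f$.

(ii) Choose $\hat s\in(0,\omega)\setminus\{\theta\}$ with $f(\hat s)/(\hat s-\theta)>\kappa$. Let $\mathcal I=[\hat s,\omega]$ if $\hat s>\theta$, and $\mathcal I=[0,\hat s]$ otherwise.

Since $f'(\theta)>0$, for large $n$ the equation $f(s)+(n-1)f(\eta)=0$ has a solution $\eta_n(s)$ that is continuous on $\mathcal I$ and tends to $\theta$ uniformly. The slope
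$$
\frac{f(s)-f(\eta_n(s))}{s-\eta_n(s)}
$$
then tends uniformly to $f(s)/(s-\theta)$. This limit exceeds $\kappa$ at $\hat s$ and vanishes at the other endpoint of $\mathcal I$. For large $n$, the slope therefore equals $\kappa$ at some $s\in\mathcal I$.

Let $y=(s,\eta_n(s),\dots,\eta_n(s))^T$. Then $f(y_i)-\kappa y_i$ does not depend on $i$, and $\sum_if(y_i)=0$. Together these give (6). ∎

We obtain Conjecture 1 of [1] as a consequence.

**Corollary 1.** Let $L_{\psi,\max}=\sqrt{2\alpha/e}$. If $a>(L_{\psi,\max}-1)/(L_{\psi,\max}-\lambda)$, then (1) has only consensus equilibria for every $u\in[0,1]$.

*Proof.* For $u<u^\ast$, apply Theorem 1. For $u=u^\ast$, we have $f\le0$ on $[0,\omega]$, so (5) forces $f(y)=0$ and thus $Ly=0$. For $u>u^\ast$, we have $0<K\le L_{\psi,\max}-1$. The hypothesis is then equivalent to $\kappa>L_{\psi,\max}-1$, and Theorem 2(i) applies. ∎

## IV. Almost global convergence to consensus

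An unstable disagreement equilibrium does not keep a community divided in practice. We therefore determine the coupling at which *stable* disagreement becomes impossible. Throughout this section, $u>u^\ast$.

### A. The threshold

For $\tau\in(0,1)$, define
$$
p(s)=(1-\tau)s+\tau(\omega-s),\qquad R=pf'-p'f=p^2\,(f/p)'. \tag{8}
$$
The affine function $p$ is positive on $[0,\omega]$, and $R'=pf''$. Thus $R$ increases strictly on $[0,\iota]$ and decreases strictly on $[\iota,\omega]$. Moreover, $R(0)<0$, $R(\theta)>0$, and $R(\omega)<0$. Hence $R$ has exactly two zeros in $[0,\omega]$, both simple, and they satisfy
$$
0<s_1<\min\{\theta,\iota\},\qquad \max\{\theta,\iota\}<s_2<\omega .
$$
The function $R$ is positive between these zeros and negative outside. In other words, $s_1$ minimizes and $s_2$ maximizes $f/p$ on $[0,\omega]$.

Let $\Lambda_\tau>0$ be the slope of the chord of $f$ between $s_1$ and $s_2$, and let $m_\tau\in(s_1,s_2)$ be the zero of that chord. The threshold is the supremum of these slopes:
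$$
\Lambda_\tau=\frac{f(s_2)-f(s_1)}{s_2-s_1},\qquad \Lambda=\sup_{0<\tau<1}\Lambda_\tau. \tag{9}
$$
Like $K$, it depends only on $b=\sqrt\alpha\,u$.

**Lemma 2 (Chords).** The map $\tau\mapsto m_\tau$ takes every value in $(0,\omega)$, and $u/u^\ast-1\le\Lambda<K$.

*Proof.* The zeros $s_1,s_2$ are simple, so they depend continuously on $\tau$. As $\tau\to0$, $R$ tends uniformly to
$$
R_0(s)=sf'(s)-f(s)=b\big((1+2s^2)e^{-s^2}-1\big),
$$
whose zeros in $[0,\omega]$ are $0$ and $s^\ast$. Since $s_1<\iota<s_2$, we get $(s_1,s_2)\to(0,s^\ast)$. Hence $m_\tau\to0$ and $\Lambda_\tau\to f(s^\ast)/s^\ast=u/u^\ast-1$.

As $\tau\to1$, $R$ tends uniformly to $R_1=(\omega-s)f'+f$. This function increases strictly on $[0,\iota]$ and decreases strictly on $[\iota,\omega]$, with $R_1(0)<0<R_1(\theta)$ and $R_1(\omega)=0$. Its zeros are $\omega$ and one point $s^\circ\in(0,\min\{\theta,\iota\})$. Hence $(s_1,s_2)\to(s^\circ,\omega)$, $m_\tau\to\omega$, and $\Lambda_\tau\to|f(s^\circ)|/(\omega-s^\circ)$. This proves the first claim and the lower bound.

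Both limits of $\Lambda_\tau$ are below $K$, because $s^\ast>s^\ast-\theta$ and $\omega-s^\circ>\theta-s^\circ$. For $\tau\in(0,1)$, $\Lambda_\tau$ is a strict convex combination of the two quotients $f(s_j)/(s_j-\theta)\le K$. If $\Lambda_\tau=K$, then $s_2$ is an interior maximizer in (7), so $f'(s_2)=K$. This gives $R(s_2)=Kp(\theta)\neq0$, a contradiction. Thus $\Lambda_\tau$ extends to a continuous function on $[0,1]$ that stays below $K$. ∎

The function $R$ will measure instability, and the deviation of $f$ from its chord will measure excess coupling. The following lemma, proved in Appendix I, compares the two.

**Lemma 3 (Chord Inequality).** Fix $\tau\in(0,1)$ and let $h(s)=f(s)-\Lambda_\tau(s-m_\tau)$. There is an affine function $\ell$ with slope $\ell'>0$ such that
$$
p(s)R(s)\ge\ell(s)h(s)\qquad\text{for all }s\in[0,\omega].
$$

### B. Stability of disagreement

To pass from linearization to trajectories, we use the gradient structure of (2). The next lemma follows the approach of [15], [16], and is proved in Appendix II.

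**Lemma 4 (Convergence).** Every trajectory of (2) converges to an equilibrium. The initial conditions whose limit $y$ satisfies $\lambda_n(J(y))>1$ form a Lebesgue null set.

We can now state the main result.

**Theorem 3 (Almost Global Consensus).** Let Assumption 1 hold, let $u>u^\ast$, and let $\Lambda$ be given by (9).

(i) If $\kappa>\Lambda$, the Jacobian has an eigenvalue greater than $1$ at every equilibrium other than $x^\ast$ and $x^\ast_{\rm s}$. For almost every $x(0)\in[-1,1]^n$, the trajectory converges to $x^\ast$ or $x^\ast_{\rm s}$.

(ii) If $\lambda\in[0,1)$ and $\kappa<\Lambda$, there is a constant $C>1$ such that, for all sufficiently large $n$, the system (1) with $W=W_{n,\lambda}$ has at least $C^n$ locally exponentially stable disagreement equilibria.

*Proof.* Let $y$ be an equilibrium and $\tau\in(0,1)$. Since $p$ is affine, $aLp(y)=ap'Ly=(1-a)p'f(y)$. Therefore,
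$$
J(y)p(y)=p(y)+(1-a)R(y). \tag{10}
$$

(i) Let $y$ be a disagreement equilibrium. Then $\bar y\in(0,\omega)$, and by Lemma 2 we can choose $\tau$ with $m_\tau=\bar y$. For this choice, (5) gives
$$
\sum_ih(y_i)=0,\qquad \sum_i(y_i-\bar y)h(y_i)\ge(\kappa-\Lambda_\tau)\|Qy\|^2>0 .
$$
By (10) and Lemma 3,
$$
\frac{p(y)^T(J(y)-I)p(y)}{1-a}=\sum_ip(y_i)R(y_i)\ge\sum_i\ell(y_i)h(y_i)=\ell'\sum_i(y_i-\bar y)h(y_i)>0 .
$$
Since $J(y)$ is symmetric, $\lambda_n(J(y))>1$. At $y=\theta\mathbf 1$, the vector $\mathbf 1$ is an eigenvector with eigenvalue $1+(1-a)f'(\theta)>1$. Lemma 4 completes the proof of (i).

(ii) Choose $\tau$ with $\Lambda_\tau>\kappa$. The function $f(s)-\kappa(s-m_\tau)$ is positive at $0$ and $s_2$, and negative at $s_1$ and $\omega$. It therefore has zeros $r_1\in(0,s_1)$ and $r_2\in(s_2,\omega)$. Writing $m_\tau=(1-\nu)r_1+\nu r_2$ with $\nu\in(0,1)$, we obtain
$$
f(r_1)-\kappa\nu(r_1-r_2)=0,\qquad f(r_2)-\kappa(1-\nu)(r_2-r_1)=0. \tag{11}
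$$

The Jacobian of (11) with respect to $(r_1,r_2)$ has positive off-diagonal entries. It maps the positive vector $(p(r_1),p(r_2))^T$ to the negative vector $(R(r_1),R(r_2))^T$. After scaling its columns, it is thus strictly diagonally dominant, and hence invertible. By the implicit function theorem, (11) has a solution in $(0,s_1)\times(s_2,\omega)$ for all $\nu$ in some interval $[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+<1$.

For large $n$, this interval contains a fraction $\nu=k/n$. Take the corresponding solution $(r_1,r_2)$. Every vector $y$ with $k$ entries equal to $r_2$ and $n-k$ entries equal to $r_1$ solves (6). At such a point,
$$
J(y)=aW+(1-a)\,\mathrm{diag}\big(2by_ie^{-y_i^2}\big)
$$
is a nonnegative matrix. By (10), $J(y)p(y)<p(y)$ with $p(y)>0$, so the spectral radius of $J(y)$ is less than $1$. The number of these equilibria is $\binom nk\ge2^{\min\{k,n-k\}}\ge2^{n\min\{\nu_-,1-\nu_+\}}$. ∎

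*Remark 2.* Both thresholds lie within $1$ of $u/u^\ast$:
$$
u/u^\ast-1\le\Lambda<K<u/u^\ast+1.
$$
For the last inequality, note that $|f''|\le2b$, so $f(s)/(s-\theta)$ and $f(s)/s$ differ by at most $b\theta$. Moreover, $f(s)/s\le u/u^\ast-1$, and $\theta<s^\ast$ gives $b\theta=\theta^2/(1-e^{-\theta^2})\le(s^\ast)^2+\frac12<2$. Thus both thresholds grow like $b/b^\ast\approx0.638\,b$, while the Lipschitz bound grows like $\sqrt{2/e}\,b\approx0.858\,b$.

Theorems 2 and 3 identify three regimes for a strong broadcast. For $\kappa>K$, the community always reaches consensus. For $\Lambda<\kappa<K$, disagreement equilibria may exist, but they attract only a null set of initial opinions. For $\kappa<\Lambda$, even identical agents who all interact and receive the same message can settle into two stable camps.

## V. Numerical example

The table compares the couplings required by the different conditions. The entries are rounded numerical evaluations and are not used in the proofs.

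| $\alpha$ | $u$ | Conjecture of [1]: $L_{\psi,\max}-1$ | $L_\psi(u)-1$ | Theorem 2: $K$ | Theorem 3: $\Lambda$ |
|---|---|---|---|---|---|
| 4 | 0.9 | 0.716 | 0.544 | 0.544 | 0.353 |
| 9 | 1 | 1.573 | 1.573 | 1.404 | 1.106 |

The first row uses parameters from [1, Fig. 1]. There $\theta\approx0.705$ is close to the inflection point $\iota$, so $K$ nearly equals $L_\psi(u)-1$, while $\Lambda$ is about a third smaller. For $a=0.5$, the conjectured condition covers networks with $\lambda$ below about $0.284$. Theorem 2 gives consensus from every initial condition up to $\lambda\approx0.456$, and Theorem 3 from almost every initial condition up to $\lambda\approx0.647$.

## VI. Conclusion

We gave a global analysis of constant broadcasts in the model of [1] with homogeneous sensitivities. The fold value is the exact limit of global stability. Beyond it, $K$ and $\Lambda$ are the optimal spectral thresholds for consensus from all and from almost all initial opinions on symmetric networks.

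We have not treated the boundary cases $\kappa=K$ and $\kappa=\Lambda$. It also remains open whether Theorem 3 extends to directed networks, and how the thresholds change with heterogeneous sensitivities.

## Appendix I. Proof of Lemma 3

*Step 1: Zeros of $h$.* We have $h(s_1)=h(s_2)=0$ and $ph'-p'h=R-\Lambda_\tau p(m_\tau)$. Thus $h'(s_1)<0$ and $h'(s_2)<0$, and $h$ has a third zero $s_0\in(s_1,s_2)$. By (Z), these zeros are simple and there are no others in $[0,\omega]$. Hence
$$
h>0\ \text{ on }[0,s_1)\cup(s_0,s_2),\qquad h<0\ \text{ on }(s_1,s_0)\cup(s_2,\omega]. \tag{12}
$$
Since $h'$ is largest at $\iota$, we have $h'(\iota)\ge h'(s_0)>0$. With $R_0$ as in the proof of Lemma 2, $R_0(s_0)=s_0h'(s_0)+\Lambda_\tau m_\tau>0$. Therefore,
$$
s_0<s^\ast<\sqrt{3/2}. \tag{13}
$$

For $j=1,2$, define
$$
k_j=\frac{R'(s_j)}{h'(s_j)}=\frac{p(s_j)f''(s_j)}{h'(s_j)},\qquad G_j=R-k_jh .
$$
Then $k_1<0<k_2$. Since $f''$ is positive and decreasing on $[0,\iota)$,
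$$
|h'(s_1)|<h'(\iota)-h'(s_1)\le f''(s_1)(\iota-s_1).
$$
Combining this with $p(\iota)>0$, we obtain
$$
k_1<-\frac{p(s_1)}{\iota-s_1}<p'. \tag{14}
$$

*Step 2: Convexity of $G_j$.* For $s\ne\iota$, we have $G_j''=f''\,(\Theta-k_j)$, where $\Theta=pq+p'$ and
$$
q(s)=\frac{f'''(s)}{f''(s)}=\frac{2s(3-2s^2)}{2s^2-1}=-2s+\frac1{s-\iota}+\frac1{s+\iota}.
$$
The function $q$ is strictly decreasing on each of $[0,\iota)$ and $(\iota,\infty)$. It is positive on $(\iota,\sqrt{3/2})$ and nonpositive on $[\sqrt{3/2},\infty)$.

Suppose $p'\ge0$. Then $pq=p(0)q+p'sq$, and $sq=2-2s^2+2/(2s^2-1)$ is decreasing on both intervals. So $\Theta$ is strictly decreasing on each of $[0,\iota)$ and $(\iota,\omega]$.

Suppose $p'<0$. Then $pq=p(1)q+|p'|(1-s)q$, where $p(1)>0$ because $\omega>1$. On $[0,\iota)$,
$$
\big((1-s)q\big)'=4s-2-\frac{1-\iota}{(s-\iota)^2}-\frac{1+\iota}{(s+\iota)^2}<0 .
$$
This is clear for $s\le\frac12$, and for $\frac12<s<\iota$ it follows from $4s-2<1<(1-\iota)/(s-\iota)^2$. So $\Theta$ is again strictly decreasing on $[0,\iota)$. On $(\iota,\omega]$, we have $\Theta'=pq'+p'q<0$ where $s\le\sqrt{3/2}$, and $\Theta\le p'<k_2$ where $s\ge\sqrt{3/2}$.

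In both cases, we obtain the following properties, where either monotone piece may be empty.

- (a) On $[0,\iota]$, each of $G_1'$ and $G_2'$ first increases and then decreases.
- (b) On $[\iota,\omega]$, $G_2'$ first decreases and then increases.
- (c) If $s_0>\iota$, then $G_1$ is concave on $[\iota,s_0]$.

Property (c) holds because (13) and (14) give $\Theta\ge p'>k_1$ on $(\iota,s_0]$.

*Step 3: Signs of $G_j$.* By construction, $G_j(s_1)=G_j(s_2)=0$, $G_j'(s_j)=0$, and $G_j'(\iota)=-k_jh'(\iota)$.

Since $G_1'(s_1)=0<G_1'(\iota)$, property (a) gives $G_1'\le0$ on $[0,s_1]$ and $G_1'\ge0$ on $[s_1,\iota]$. Thus $G_1\ge0$ on $[0,\iota]$. If $s_0>\iota$, then (c) and $G_1(s_0)=R(s_0)>0$ extend this inequality to $[\iota,s_0]$.

Since $G_2'(\iota)<0=G_2'(s_2)$, property (b) gives $G_2'\le0$ on $[\iota,s_2]$ and $G_2'\ge0$ on $[s_2,\omega]$. Thus $G_2\ge0$ on $[\iota,\omega]$. Next, $G_2'(s_1)=(k_1-k_2)h'(s_1)>0$. By (a), $G_2'$ changes sign only once on $[s_1,\iota]$, from positive to negative. So the minimum of $G_2$ on this interval is attained at an endpoint, where it is nonnegative. Altogether,
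$$
G_1\ge0\ \text{ on }[0,s_0],\qquad G_2\ge0\ \text{ on }[s_0,\omega]. \tag{15}
$$

*Step 4: Choice of $\ell$.* Let $\ell$ be the affine function with $\ell(s_j)=k_jp(s_j)$ for $j=1,2$. Since $\ell(s_1)<0<\ell(s_2)$, we have $\ell'>0$. The ratio of affine functions $\rho=\ell/p$ is monotone on $[0,\omega]$, and it is increasing because $\rho(s_j)=k_j$.

By (12), $(k_1-\rho)h\ge0$ on $[0,s_0]$ and $(k_2-\rho)h\ge0$ on $[s_0,\omega]$. Together with (15), this gives
$$
R-\rho h=G_j+(k_j-\rho)h\ge0,
$$
using $j=1$ on the first interval and $j=2$ on the second. Multiplying by $p$ proves the lemma. ∎

## Appendix II. Proof of Lemma 4

*Convergence.* We have $\Phi(y)=y-\nabla H(y)$ for the real-analytic function
$$
H(y)=\frac a2\,y^TLy-(1-a)\sum_i\int_0^{y_i}f(s)\,ds .
$$
On $[0,\omega]^n$, we have $J(y)\succeq aW\succeq-aI$. So, for some $\varepsilon>0$, $\nabla^2H=I-J\preceq(2-2\varepsilon)I$ on a convex neighborhood of this box. By Lemma 1 and Taylor's formula, for all large $t$,
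$$
H(y(t))-H(y(t+1))\ge\varepsilon\|\nabla H(y(t))\|\,\|y(t+1)-y(t)\|=\varepsilon\|y(t+1)-y(t)\|^2 .
$$
By [15, Thm. 3.2], a bounded sequence converges if it satisfies the first inequality for a real-analytic $H$, and if $H(y(t+1))=H(y(t))$ implies $y(t+1)=y(t)$. Both conditions hold for large $t$. Hence $y(t)$ converges, and its limit is an equilibrium.

*Null set.* Let $y^\circ$ be an equilibrium with $\mu=\lambda_n(J(y^\circ))>1$, and let $P$ be the orthogonal projection onto the corresponding eigenspace. The other eigenvalues lie in $[-a,\mu)$, so their moduli are at most some $\mu'\in[0,\mu)$. Choose $\eta>0$ with $\mu-2\eta>\max\{1,\mu'+2\eta\}$. Let $B$ be a closed ball around $y^\circ$ on which $\|J(y)-J(y^\circ)\|\le\eta$.

Let $y,\tilde y\in B$, and suppose $z=y-\tilde y$ satisfies $\|(I-P)z\|\le\|Pz\|$. Then $z^+=\Phi(y)-\Phi(\tilde y)$ satisfies
$$
\|Pz^+\|\ge(\mu-2\eta)\|Pz\|,\qquad \|(I-P)z^+\|\le(\mu'+2\eta)\|Pz\|\le\|Pz^+\| .
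$$
If $z\neq0$, iteration shows that the two trajectories cannot both remain in $B$. Thus the closed set $S_B$ of points whose trajectories stay in $B$ meets each line parallel to a fixed leading eigenvector at most once. By Fubini's theorem, $S_B$ is null.

The interiors of countably many such balls cover all equilibria with $\lambda_n(J)>1$. The initial conditions in question therefore lie in a countable union of sets $\Phi^{-t}(S_B)$.

Finally, $\det J$ is real-analytic on $\mathbb R^n$. It is not identically zero, since
$$
\det J(s\mathbf 1)=\prod_i\big(a\lambda_i(W)+2(1-a)bse^{-s^2}\big).
$$
So $\Phi$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $\Phi$ are null. ∎

## References

[1] P. Grünter, K. H. Johansson, and A. Fontan, "On personal recommendations in social networks," arXiv:2609.17011, 2026.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

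[3] G. Deffuant, F. Amblard, and G. Weisbuch, "Modelling group opinion shift to extreme: The smooth bounded confidence model," preprint, 2004.

[4] E. Conway, D. Hoff, and J. Smoller, "Large time behavior of solutions of systems of nonlinear reaction-diffusion equations," *SIAM J. Appl. Math.*, vol. 35, 1978.

[5] R. S. MacKay and J.-A. Sepulchre, "Multistability in networks of weakly coupled bistable units," *Physica D*, vol. 82, 1995.

[6] P. Stehlík, "Exponential number of stationary solutions for Nagumo equations on graphs," *J. Math. Anal. Appl.*, vol. 455, 2017.

[7] G. Villani and L. Scardovi, "Clustering and synchronization analysis of networks of bistable systems," arXiv:2408.04202, 2024.

[8] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[9] A. Couthures, A. V. Jayakumar, V. S. Varma, I.-C. Morarescu, S. Lasaulce, and A. Girard, "Social learning community detection with nonlinear interaction," arXiv:2606.00268, 2026.

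[10] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 85, 1980.

[11] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[12] R. G. Casten and C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions," *J. Differential Equations*, vol. 27, 1978.

[13] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publ. Res. Inst. Math. Sci.*, vol. 15, 1979.

[14] S. Ling, R. Xu, and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," *SIAM J. Optim.*, vol. 29, 2019.

[15] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

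[16] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. Learning Theory*, 2016.
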